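\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\def\R{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}

\title{\small\bf QUASI-SURE ESTIMATION FOR NON-ERGODIC FRACTIONAL\\ ORNSTEIN-UHLENBECK PROCESSES: SHARP LOWER BOUNDS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $dX_t=\theta X_tdt+dB_t$, $X_0=0$, where $B$ is a fractional Brownian motion of known index $H\in(0,1)$. For $\theta>0$ the least squares estimator converges almost surely, at an exponential speed. We determine how far ``almost surely'' can be strengthened in the scale of $(r,p)$-capacities of the Malliavin calculus. The least squares estimator is $(r,p)$-quasi-surely consistent if and only if $rp\leq1$. No estimator which is strongly consistent at $-\theta$ does better: when the drift is $\theta$, it converges to $-\theta$ on a set of noises having at least the capacity of a hyperplane, which is $2/\pi$ for $(r,p)=(1,2)$. If the drift is known to be positive, quasi-sure consistency can be restored, but for $rp>1$ the best quasi-sure rate is only $2\sqrt{\theta\log\log t/t}$. An explicit estimator attains this rate for every $\theta>0$, and no estimator improves the constant outside a set of drifts of Hausdorff dimension zero. We also characterize the parameter sets on which quasi-sure consistency is possible.
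\end{abstract}

\section{Introduction}
Let $B$ be a fractional Brownian motion of Hurst index $H\in(0,1)$, and let $X$ solve
\begin{equation}\label{OU}
X_0=0,\qquad dX_t=\vartheta X_tdt+dB_t,\quad t\geq0 .
\end{equation}
The index $H$ is known, and the drift $\vartheta\in\R$ is to be recovered from $\{X_s,\ s\leq t\}$. The letter $\theta$ always denotes a positive number, so that $\vartheta=-\theta$ is the ergodic case and $\vartheta=\theta$ is the non-ergodic one.

In the ergodic case, strongly consistent estimators have been obtained by maximum likelihood (Kleptsyna and Le Breton \cite{KL}, Tudor and Viens \cite{TV}), by minimum contrast (Bishwal \cite{Bi}, Tanaka \cite{T13}) and by the method of moments (Hu and Nualart \cite{HN}). Their errors decay polynomially.

In the non-ergodic case, Belfadli, Es-Sebaiy and Ouknine \cite{BEO} studied the pathwise least squares estimator (LSE)
\[
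\widehat\theta_t=\frac{X_t^2}{2\int_0^tX_s^2ds}.
\]
For $H>\frac12$ they showed that $\widehat\theta_t\to\theta$ almost surely and that $e^{\theta t}(\widehat\theta_t-\theta)/(2\theta)$ is asymptotically standard Cauchy. El Machkouri, Es-Sebaiy and Ouknine \cite{EEO} extended both results to all $H$ and to other Gaussian noises. Tanaka \cite{T15} found that maximum likelihood multiplies the Cauchy scale by $\sqrt{\sin\pi H}$, and Kukush, Mishura and Ralchenko \cite{KMR} gave a consistent test of the sign of $\vartheta$.

The proofs in \cite{BEO} discard one specific null event, on which the process does not explode:
\[
\Pi_\theta=\{\xi=0\},\qquad \xi=\int_0^\infty e^{-\theta s}dB_s .
\]
The Malliavin calculus measures null events by the capacities $C_{r,p}$, $r>0$, $p>1$. A set of zero $(1,2)$-capacity is never visited when the noise is continuously refreshed by the Ornstein-Uhlenbeck dynamics on path space \cite{Fu}. A set all of whose capacities vanish is called slim; it remains negligible when the noise is conditioned on the value of a smooth non-degenerate functional \cite{Ma,Su}. Many almost sure theorems are known to hold outside sets of zero capacity; see Fukushima \cite{Fu} and Takeda \cite{Ta} for Brownian motion, and Li and Qian \cite{LQ} for fractional Brownian motion. We are not aware of results of this kind, positive or negative, for drift estimators.

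Here we ask whether the conclusions of \cite{BEO} admit such an improvement, for the LSE or for any other estimator. Let $\kappa_{r,p}$ be the capacity of a hyperplane through the origin. It is positive exactly when $rp>1$, and $\kappa_{1,2}=2/\pi$, while the whole space has capacity one. Our answers hold for every $H\in(0,1)$.
\begin{itemize}
\item The LSE fails on a set of capacity exactly $\kappa_{r,p}$. Every estimator which is strongly consistent at $-\theta$ fails at $\theta$ on a set of capacity at least $\kappa_{r,p}$ (Theorem \ref{th:cap}). One estimator, strongly consistent on all of $\R$, attains this bound for all $\theta,r,p$ (Theorem \ref{th:rate}).
\item The obstruction can be stated without capacities. If $T$ is consistent at $\theta$ and $-\theta$, and has a square integrable Malliavin derivative when the drift is $\theta$, then, for this drift,
\[
\liminf_{t\to\infty}\ E(T_t-\theta)^2\cdot E\|DT_t\|^2\geq 8\theta^4/\pi .
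\]
The constant is optimal under these assumptions (Theorem \ref{th:sob}).
\item If the drift is known to be positive, a modification of the LSE keeps the Cauchy limit and satisfies, outside a slim set,
\[
\limsup_{t\to\infty}\sqrt{t/\log\log t}\;|T_t-\theta|\leq2\sqrt\theta .
\]
For $rp>1$, an estimator can have a smaller constant $(r,p)$-quasi-surely only on a set of drifts of Hausdorff dimension zero (Theorem \ref{th:rate}). Thus the exponential rate survives exactly up to $rp=1$.
\item For $rp>1$, quasi-sure consistency on $\Theta\subset\R$ is possible if and only if the positive part of $\Theta$ and the reflection of its negative part lie in disjoint $F_\sigma$ sets (Theorem \ref{th:sets}).
\end{itemize}

All the lower bounds come from one fact: conditionally on $\Pi_\theta$, the law of the non-ergodic process is equivalent, on the whole half-line, to the law of the ergodic process with drift $-\theta$. For $H=\frac12$ the two laws coincide, by a classical Doob transform; a related effect is the flat piece of the rate function in Bercu, Coutin and Savy \cite{BCS}. For $H\neq\frac12$ there is no Markov property. We use instead the all-pass filter which converts a non-causal autoregression into a causal one \cite{BD}, together with a Hardy space estimate from linear prediction theory.

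Section 2 fixes the path spaces and recalls capacities and the likelihood of (\ref{OU}). Section 3 treats the four points above in turn.

\section{Preliminaries}
Let $\mathcal X$ be the space of functions on $[0,\infty)$ which vanish at $0$ and are locally H\"older continuous of every order less than $H$. It carries its Borel $\sigma$-field as a subset of $C([0,\infty))$, and the canonical filtration $(\mathcal F_t)$. Set
\[
\Omega=\Big\{\omega\in\mathcal X:\ \sup_{0\leq u\leq1}|\omega_{t+u}-\omega_t|=O(\log t)\ \mbox{ as }t\to\infty\Big\}.
\]
By Fernique's theorem and the Borel-Cantelli lemma, this linear space carries the law $P$ of fractional Brownian motion. We put $B_t(\omega)=\omega_t$. With $c_H^2=\Gamma(2H+1)\sin\pi H$ and $e_t(\lambda)=(e^{i\lambda t}-1)/(i\lambda)$, one has
\begin{equation}\label{spec}
E(B_tB_s)=\frac{c_H^2}{2\pi}\int_\R e_t(\lambda)\overline{e_s(\lambda)}\,|\lambda|^{1-2H}d\lambda .
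\end{equation}
We write $D$ for the Malliavin derivative with respect to $B$, $\mathbb D^{1,2}$ for its domain, and $\|DF\|$ for its norm in the canonical Hilbert space of $B$ \cite{Nu}. Further, $N$ is a standard normal variable, $\overline\Phi(x)$ is the probability that $N>x$, and $\phi_v$ is the density of $vN$.

The solution of (\ref{OU}) is the linear map $X^\vartheta:\Omega\to\mathcal X$,
\[
X^\vartheta_t(\omega)=\omega_t+\vartheta\int_0^te^{\vartheta(t-s)}\omega_sds,
\]
and its law is $P_\vartheta$. An \emph{estimator} is a real progressively measurable process $T$ on $\mathcal X$. Events defined through its suprema and limits in $t$ are universally measurable. It is \emph{consistent} (\emph{strongly consistent}) at $\vartheta$ if $T_t\to\vartheta$ in $P_\vartheta$-probability ($P_\vartheta$-almost surely). In the definition of an estimator, a ratio with zero denominator is read as $0$.

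\medskip
For $r>0$ and a Borel function $f:\Omega\to[0,\infty]$, define at every $\omega\in\Omega$
\[
V_rf(\omega)=\frac1{\Gamma(r/2)}\int_0^\infty s^{r/2-1}e^{-s}\int_\Omega f\big(e^{-s}\omega+\sqrt{1-e^{-2s}}\,\omega'\big)P(d\omega')\,ds .
\]
For $1<p<\infty$ and any $A\subset\Omega$, set
\[
C_{r,p}(A)=\inf\{E(f^p):\ f\geq0\mbox{ Borel},\ V_rf\geq1\mbox{ on }A\}.
\]
This is the potential-theoretic form of Malliavin's capacity (see \cite{FP,Ma}), and it is the only form we use. It is monotone and countably subadditive, it dominates $P$, and $C_{r,p}(\Omega)=1$. Nothing is lost by working on $\Omega$, because in a larger path space the complement of a linear Borel subspace of full measure is slim \cite{FP}. We call $T$ \emph{$(r,p)$-consistent} at $\vartheta$ if
\[
C_{r,p}\big(T_t(X^\vartheta)\not\to\vartheta\big)=0 .
\]

\medskip
Finally we recall the likelihood. Put $a=H-\frac12$. Under $P_0$ the canonical process is $\int_0^tK_H(t,s)dZ_s$, where $K_H(t,s)>0$ for $0<s<t$ and $Z$ is a Brownian motion generating the same completed filtration. On regular functions, the inverse of the integral operator $K_H$ is
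\[
K_H^{-1}h(t)=c_H^{-1}t^a\,\partial^a\big(s^{-a}h'(s)\big)(t),
\]
where $\partial^a$ is the Riemann-Liouville derivative of order $a$ based at $0$, an integral if $a<0$ (see \cite{DU,Nu}). For $x\in\mathcal X$ define
\[
Q_t(x)=c_H^{-1}t^a\,\partial^a(s^{-a}x_s)(t),\qquad I_t(x)=\int_0^tQ_s(x)^2ds .
\]
As $a<H$, $Q_t(x)$ exists for every $x\in\mathcal X$, is continuous in $t$ and is linear in $x$. By the fractional Girsanov theorem \cite{DU,KL,TV}, the laws $P_\vartheta$ are equivalent on each $\mathcal F_t$,
\begin{equation}\label{lik}
\frac{dP_\vartheta}{dP_0}\Big|_{\mathcal F_t}=\exp\Big(\vartheta\int_0^tQ_sdZ_s-\frac{\vartheta^2}2I_t\Big),
\end{equation}
and $W_t=Z_t-\vartheta\int_0^tQ_sds$ is an $(\mathcal F_t)$-Brownian motion under $P_\vartheta$. Moreover,
\[
Q_t=\tfrac12(Q_t^++Q_t^-),\qquad\mbox{where}\quad Q_t^\pm=t^{\pm a}\int_0^ts^{\mp a}dZ_s .
\]
This identity is due to \cite{KL} for $H>\frac12$. To check it for every $H$, note that both sides are measurable linear functionals of the path on $[0,t]$ under $P_0$. It is therefore enough to compare them on the Cameron-Martin paths with $dZ_s=s^kds$, $k=0,1,\dots$. These are multiples of $s^{k+1+a}$, and on them both sides equal $(k+1)t^{k+1}/((k+1)^2-a^2)$. With $R=\frac12(Q^+-Q^-)$, we obtain under $P_\vartheta$, for $t>0$,
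\begin{equation}\label{QR}
dQ_t=\Big(\vartheta Q_t+\frac atR_t\Big)dt+dW_t,\qquad dR_t=\frac atQ_tdt .
\end{equation}

\section{Quasi-sure behavior of drift estimators}
In all that follows $H\in(0,1)$, $r>0$ and $1<p<\infty$. For $\theta>0$ and $\omega\in\Omega$, let
\[
\zeta_t=\theta\int_0^\infty e^{-\theta u}(\omega_{t+u}-\omega_t)du,\qquad\xi=\zeta_0,\qquad\Pi_\theta=\{\omega:\xi(\omega)=0\}.
\]
The variable $\xi$ is the $\xi_\infty$ of \cite{BEO}, and its variance is $\sigma^2=H\Gamma(2H)\theta^{-2H}$. Directly from the definitions, for every $\omega\in\Omega$,
\begin{equation}\label{dec}
X^\theta_t=e^{\theta t}\xi-\zeta_t,\qquad\zeta_t=\xi+\theta\int_0^t\zeta_sds-\omega_t,\qquad\zeta_t=O(\log t).
\end{equation}
The function $g_t=E(B_t\xi)/\sigma^2$ satisfies $|g_t-g_s|\leq|t-s|^H/\sigma$ and $\xi(g)=1$. Hence $g\in\Omega$, and $B-\xi g$ takes values in $\Pi_\theta$ and is independent of $\xi$. Its law $\nu$ is the law of the noise given $\xi=0$.

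\subsection{Consistency and the threshold $rp=1$}
Let $q=p/(p-1)$ and
\[
n_s(x)=\frac{1}{\sqrt{1-e^{-2s}}}\exp\Big(-\frac{x^2}{2(e^{2s}-1)}\Big),\qquad k_r(x)=\frac1{\Gamma(r/2)}\int_0^\infty s^{r/2-1}e^{-s}n_s(x)ds .
\]
We set $\kappa_{r,p}=\|k_r(N)\|_{L^q}^{-p}$, which is $0$ when the norm is infinite.

\begin{theorem}\label{th:cap}
Let $\theta>0$.
\begin{itemize}
\item[i)] Outside $\Pi_\theta$, $\widehat\theta_t(X^\theta)-\theta=O(e^{-\theta t}\log t)$. Moreover $C_{r,p}(\widehat\theta_t(X^\theta)\not\to\theta)=\kappa_{r,p}$, so the LSE is $(r,p)$-consistent at $\theta$ if and only if $rp\leq1$.
\item[ii)] For every universally measurable $A\subset\mathcal X$,
\begin{equation}\label{master}
C_{r,p}(X^\theta\in A)\geq\kappa_{r,p}\Big(1-\frac{P_{-\theta}(A^c)}{\sqrt{\sin\pi H}}\Big)_+^p .
\end{equation}
In particular, if an estimator $T$ is strongly consistent at $-\theta$, then
\[
C_{r,p}\big(T_t(X^\theta)\to-\theta\big)\geq\kappa_{r,p}.
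\]
\end{itemize}
\end{theorem}

The proof rests on two lemmas. The first is a standard energy computation, which we include for the sake of the constants. The second is the main step.

\begin{lemma}\label{lem:hyp}
We have $C_{r,p}(\Pi_\theta)=\kappa_{r,p}$, and $C_{r,p}(A)\geq\kappa_{r,p}\,\nu(A)^p$ for every $\nu$-measurable $A\subset\Omega$. Furthermore, $\kappa_{r,p}>0$ if and only if $rp>1$, and $\kappa_{1,2}=2/\pi$.
\end{lemma}

\begin{lemma}\label{lem:mirror}
Define the linear map $\widetilde B:\Omega\to\Omega$ by $\widetilde B_t=B_t-2\theta\int_0^t\zeta_sds$.
\begin{itemize}
\item[i)] Under $P$, $\widetilde B$ is a fractional Brownian motion of index $H$, and for every $\omega\in\Omega$
\begin{equation}\label{sinh}
X_t^\theta(\omega)=2\xi(\omega)\sinh(\theta t)+X_t^{-\theta}\big(\widetilde B(\omega)\big).
\end{equation}
\item[ii)] The law of $X^\theta$ under $\nu$ is equivalent to $P_{-\theta}$, with density at most $1/\sqrt{\sin\pi H}$.
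\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:hyp}]
Take independent $\omega$ and $\omega'$ with laws $\nu$ and $P$. Since $\nu$ is centered Gaussian, $e^{-s}\omega+\sqrt{1-e^{-2s}}\omega'$ is the sum of a path with law $\nu$ and of an independent copy of $\sigma\sqrt{1-e^{-2s}}Ng$. Its density with respect to $P$ is therefore $n_s(\xi/\sigma)$, and
\[
\int V_rf\,d\nu=E\big[f\,k_r(\xi/\sigma)\big].
\]
If $V_rf\geq1$ on $A$, the left side is at least $\nu(A)$, and H\"older's inequality gives the lower bound. Conversely, if $f=h(\xi/\sigma)$ with $h\geq0$, then $V_rf=E[h(N)k_r(N)]$ at every point of $\Pi_\theta$. By duality, the infimum of $E[h(N)^p]$ under the constraint $E[h(N)k_r(N)]\geq1$ is $\kappa_{r,p}$, also when $k_r(N)\notin L^q$.

The function $k_r$ is even, and finite and decreasing on $(0,\infty)$. As $x\to0$ it is of order $|x|^{r-1}$, $\log(1/|x|)$ or $1$, according as $r<1$, $r=1$ or $r>1$. So $k_r(N)\in L^q$ exactly when $(1-r)q<1$, that is, $rp>1$. Lastly, $E[n_s(N)n_{s'}(N)]=(1-e^{-2(s+s')})^{-1/2}$, and the sum of two independent Gamma$(\frac12)$ variables is exponential. Hence
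\[
E[k_1(N)^2]=\int_0^\infty\frac{e^{-s}ds}{\sqrt{1-e^{-2s}}}=\frac\pi2,
\]
which gives $\kappa_{1,2}=2/\pi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mirror}]
By (\ref{dec}), $\widetilde B$ takes values in $\Omega$, and $y_t=e^{-\theta t}\xi-\zeta_t$ satisfies
\[
y_t+\theta\int_0^ty_sds=\xi-\zeta_t-\theta\int_0^t\zeta_sds=\widetilde B_t .
\]
Thus $y=X^{-\theta}(\widetilde B)$, and (\ref{sinh}) follows. Under the isometry $B_t\mapsto e_t$ given by (\ref{spec}),
\[
\zeta_t\longmapsto\frac{e^{i\lambda t}}{\theta-i\lambda},\qquad\widetilde B_t\longmapsto-\frac{\theta+i\lambda}{\theta-i\lambda}\,e_t(\lambda).
\]
The last fraction has modulus one, so $\widetilde B$ has the covariance of $B$. This proves i).

We next show that $\widetilde B$ does not determine $\xi$. Given finitely many real $\alpha_j$ and $t_j\geq0$, consider in the upper half-plane
\[
F(z)=(-iz)^{\frac12-H}\Big(\frac1{\theta-iz}+\frac{\theta+iz}{\theta-iz}\sum_j\alpha_je_{t_j}(z)\Big),
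\]
with the principal branch of the power. It is analytic and bounded by a multiple of $|z|^{1/2-H}/(1+|z|)$, so it lies in the Hardy class $H^2$. Cauchy's formula and the Cauchy-Schwarz inequality give $\int_\R|F|^2\geq4\pi\theta|F(i\theta)|^2$. Now $F(i\theta)=\theta^{1/2-H}/(2\theta)$, whatever the $\alpha_j$. Therefore
\[
E\Big(\xi-\sum_j\alpha_j\widetilde B_{t_j}\Big)^2=\frac{c_H^2}{2\pi}\int_\R|F(\lambda)|^2d\lambda\geq\frac{c_H^2}{2\theta^{2H}}=\sigma^2\sin\pi H,
\]
that is, $\mathrm{Var}(\xi\,|\,\widetilde B)\geq\sigma^2\sin\pi H$.

Now let $\eta$ be any family of Borel linear functionals on $\Omega$ with $v^2=\mathrm{Var}(\xi\,|\,\eta)>0$, and let $m=E(\xi\,|\,\eta)$. For every bounded measurable $\Psi$ and every $x\in\R$,
\begin{equation}\label{bayes}
\phi_\sigma(x)\int\Psi\big(\eta(\omega+xg)\big)\nu(d\omega)=E\big[\Psi(\eta)\,\phi_v(x-m)\big].
\end{equation}
Indeed, both sides are densities of the measure $E[\Psi(\eta);\xi\in dx]$. If $\Psi$ is a continuous function of finitely many coordinates, both are continuous in $x$ and hence agree everywhere. A monotone class argument gives the general case.

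Take $\eta=\widetilde B$ and $x=0$. Since $\xi=0$ $\nu$-almost surely, (\ref{sinh}) yields
\[
\nu(X^\theta\in A)=E\Big[1_A\big(X^{-\theta}(\widetilde B)\big)\,\frac\sigma v\,e^{-m^2/(2v^2)}\Big].
\]
The weight lies in $(0,1/\sqrt{\sin\pi H}]$, and $X^{-\theta}(\widetilde B)$ has law $P_{-\theta}$. This proves ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cap}]
By (\ref{dec}), both $(X_t^\theta)^2$ and $2\theta\int_0^t(X^\theta_s)^2ds$ equal $\xi^2e^{2\theta t}+O(e^{\theta t}\log t)$. This gives the error bound when $\xi\neq0$. When $\xi=0$, the integral is $O(t\log^2t)$. Where it is positive, its logarithmic derivative is $2\widehat\theta_t$, so $\widehat\theta_t\to\theta$ would force it to grow exponentially. The LSE therefore fails exactly on $\Pi_\theta$, and Lemma \ref{lem:hyp} gives i).

By Lemma \ref{lem:mirror}, $\nu(X^\theta\in A)\geq1-P_{-\theta}(A^c)/\sqrt{\sin\pi H}$, and Lemma \ref{lem:hyp} gives (\ref{master}). For the last assertion take $A=\{T_t\to-\theta\}$.
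\end{proof}

\subsection{Accuracy and Malliavin derivative}
The next result says that an estimator which is consistent for both signs pays for its accuracy in the non-ergodic case by its sensitivity to the noise.

\begin{theorem}\label{th:sob}
Let $\theta>0$. Assume that $T$ is consistent at $\theta$ and at $-\theta$, and that $T_t(X^\theta)\in\mathbb D^{1,2}$ for all large $t$. Then
\[
\liminf_{t\to\infty}\ E\big(T_t(X^\theta)-\theta\big)^2\cdot E\big\|D\big(T_t(X^\theta)\big)\big\|^2\geq\frac{8\theta^4}\pi .
\]
For each $\theta$, equality holds for some estimator satisfying these assumptions.
\end{theorem}

\begin{proof}
Put $F_t=\min(|T_t(X^\theta)-\theta|,2\theta)$ and $u_t(x)=\int F_t(\omega+\sigma xg)\nu(d\omega)$, so that $u_t(\xi/\sigma)=E(F_t\,|\,\xi)$. In the Volterra representation of $B$, the kernel of $\xi$ is $s\mapsto\theta\int_s^\infty e^{-\theta u}K_H(u,s)du$, which is positive for all $s>0$. Hence $\mathrm{Var}(\xi\,|\,B_s,s\leq t)>0$, and (\ref{bayes}) with $\eta=(B_s)_{s\leq t}$ shows that $u_t$ is continuous.

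Conditioning on $\xi$ is a contraction of each Wiener chaos. So $u_t$ is locally absolutely continuous and, by the Lipschitz chain rule,
\[
E\,u_t(N)^2\leq E\big(T_t(X^\theta)-\theta\big)^2,\qquad E\,u_t'(N)^2\leq E\|DF_t\|^2\leq E\big\|D\big(T_t(X^\theta)\big)\big\|^2 .
\]
Integrating $(u_t^2\phi_1)'$ over each half-line, we get
\[
\frac{u_t(0)^2}{\sqrt{2\pi}}\leq\big(E\,u_t(N)^2\cdot E\,u_t'(N)^2\big)^{1/2}+\frac12E\big[|N|u_t(N)^2\big].
\]
The last term is at most $\theta E(|\xi|F_t)/\sigma$, which tends to $0$ by consistency at $\theta$. By consistency at $-\theta$ and Lemma \ref{lem:mirror}, $T_t(X^\theta)\to-\theta$ in $\nu$-probability, so $u_t(0)\to2\theta$. The inequality follows.

For equality take $T_t(x)=\theta-2\theta\exp(-te^{-\theta t}|x_t|)$, which is consistent at $\pm\theta$. The centered Gaussian variable $e^{-\theta t}X_t^\theta$ has variance $\sigma_t^2\to\sigma^2$. The first factor in the theorem is thus asymptotic to $4\theta^2/(t\sigma\sqrt{2\pi})$, and the second is $t^2\sigma_t^2$ times the first.
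\end{proof}

\subsection{The optimal quasi-sure rate}
We combine the LSE with the minimum contrast estimator of \cite{Bi,T13}, choosing between them by the size of $|X_t|$, as in the test of \cite{KMR}:
\[
T_t^*=\begin{cases}\widehat\theta_t&\mbox{if }|X_t|>t^2,\\ -t/(2I_t)&\mbox{if }|X_t|\leq t^2.\end{cases}
\]
When the drift is known to be positive, one uses $|T^*|$. For an estimator $T$, define on $\mathcal X$
\[
\Lambda_\theta[T]=\limsup_{t\to\infty}\sqrt{\frac t{\log\log t}}\;|T_t-\theta| .
\]

\begin{theorem}\label{th:rate}
\begin{itemize}
\item[i)] If $\vartheta\leq0$, then $T_t^*(X^\vartheta)\to\vartheta$ outside a slim set. If $\theta>0$, then $T_t^*(X^\theta)=\widehat\theta_t(X^\theta)$ for all large $t$ outside $\Pi_\theta$, and $T_t^*(X^\theta)$ fails to converge to $\theta$ exactly on $\Pi_\theta$.
\item[ii)] For every $\theta>0$, outside a slim set,
\[
\Lambda_\theta[\,|T^*|\,](X^\theta)\leq2\sqrt\theta\qquad\mbox{and}\qquad\Lambda_\theta[\,|T^*|\,](X^{-\theta})\leq2\sqrt\theta .
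\]
\item[iii)] For every estimator $T$ there is a set $\mathcal E\subset(0,\infty)$ of Hausdorff dimension zero such that, for all $\theta\in(0,\infty)\setminus\mathcal E$ and all $r,p$,
\[
C_{r,p}\big(\Lambda_\theta[T](X^\theta)\geq2\sqrt\theta\,\big)\geq\kappa_{r,p}.
\]
\end{itemize}
\end{theorem}

Point i) shows that the constant $\kappa_{r,p}$ in Theorem \ref{th:cap} ii) is attained, and that $T^*$ and $|T^*|$ have the Cauchy limit of \cite{BEO,EEO}. Point iii) assumes nothing about $T$ at negative drifts. Some exceptional set is needed there, as constant estimators show.

We use three lemmas. The first two serve for i) and ii). The third reduces estimation to a chain of tests, as Duchi and Haque \cite{DH} do to recover the $\sqrt{\log\log t}$ penalty of Farrell \cite{Fa}. Their bound is uniform in the parameter and is sharp up to a constant factor. We need the exact constant at individual parameters, in the spirit of the results on superefficiency surveyed in \cite{Vo}.

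\begin{lemma}\label{lem:transfer}
Let $q_t$ be quadratic forms defined on all of $\Omega$, and let $m_t\in\R$, $\psi_t>0$ and $\ell\geq0$ be deterministic. If $\limsup_{t\to\infty}|q_t-m_t|/\psi_t\leq\ell$ almost surely, then the same holds outside a slim set.
\end{lemma}

\begin{lemma}\label{lem:info}
For $\theta>0$, $P_{-\theta}$-almost surely,
\begin{equation}\label{lil}
\limsup_{t\to\infty}\frac{|2\theta I_t-t|}{\sqrt{t\log\log t}}\leq\frac2{\sqrt\theta}.
\end{equation}
For $L>0$, $P_0$-almost surely, $t^{-1}\int_0^t(Q_{s+L}-Q_s)^2ds\to L$.
\end{lemma}

\begin{lemma}\label{lem:lower}
For every estimator $T$, the set $\mathcal E=\{\theta>0:P_{-\theta}(\Lambda_\theta[T]<2\sqrt\theta)>0\}$ has Hausdorff dimension zero.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
Let $A$ be a Borel null set outside which the bound holds. The set $\{V_r1_A>0\}$ does not depend on $r$, and the choice $f=\infty\cdot1_A$ shows that it is slim. Fix $\omega$ outside it. Then $\rho\omega+\sqrt{1-\rho^2}\omega'\notin A$ for almost every $\rho\in(0,1)$ and almost every $\omega'$. Since $P$ is symmetric, there are $\rho$ arbitrarily close to $1$, and for each of them some $\omega'\notin A$, such that both $\omega^\pm=\rho\omega\pm\sqrt{1-\rho^2}\omega'$ lie outside $A$. With $\bar q_t=q_t-m_t$, the parallelogram law reads
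\[
2\rho^2\bar q_t(\omega)=\bar q_t(\omega^+)+\bar q_t(\omega^-)-2(1-\rho^2)\bar q_t(\omega').
\]
Hence $\limsup|\bar q_t(\omega)|/\psi_t\leq\ell(2-\rho^2)/\rho^2$. Let $\rho\to1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:info}]
Work under $P_{-\theta}$, and let $dY_t=-\theta Y_tdt+dW_t$, $Y_0=0$. Almost surely $Y_t=O(\log t)$ and $\int_0^tY_s^2ds\sim t/(2\theta)$. By (\ref{QR}), $\Delta=Q-Y$ satisfies, for $t\geq1$,
\[
\Delta_t'=-\theta\Delta_t+aR_t/t,\qquad R_t'=a(Y_t+\Delta_t)/t .
\]
Put $\bar R_t=1+\max_{1\leq s\leq t}|R_s|$, and let $M$ denote finite random constants. The first equation gives $|\Delta_t|\leq M\bar R_t/t$. The second then gives
\[
\bar R_t\leq M\log^2(1+t)+M\int_1^t\bar R_s\,s^{-2}ds .
\]
By Gronwall's lemma $\bar R_t=O(\log^2t)$. So $\Delta_t=O(t^{-1}\log^2t)$ and $I_t=\int_0^tY_s^2ds+O(\log^4t)$. It\^o's formula for $Y^2$ now yields
\[
2\theta I_t-t=2\int_0^tY_sdW_s+O(\log^4t),
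\]
and (\ref{lil}) follows from the law of the iterated logarithm for continuous martingales.

Under $P_0$ we have $Z=W$, and $t^{\mp a}Q_t^\pm$ is a Brownian motion evaluated at time $t^{1\mp2a}/(1\mp2a)$. Hence $R_t=O(t^{2/3})$ almost surely, and (\ref{QR}) gives $Q_{s+L}-Q_s=W_{s+L}-W_s+o(1)$ as $s\to\infty$. The ergodic theorem concludes.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
\emph{Step 1: change of clock.} Let $\tau_s=\inf\{t:I_t\geq s\}$ and $\mathcal G_s=\mathcal F_{\tau_s}$, and read $T_\infty$ as $0$. By (\ref{lil}), $P_{-\theta}$-almost surely, $\tau_s$ is finite and $\tau_s\sim2\theta s$. Given $\theta_0,\theta_1>0$, put $h=\theta_0-\theta_1$. By (\ref{lik}) and optional stopping,
\[
L_s:=\frac{dP_{-\theta_1}}{dP_{-\theta_0}}\Big|_{\mathcal G_s}=\exp\big(h\beta_s-h^2s/2\big),\qquad\beta_s=\int_0^{\tau_s}Q_udW_u,
\]
where $W$ is the Brownian motion of $P_{-\theta_0}$. Under this law, for $s'\leq s$, $\beta_s-\beta_{s'}$ is centered normal with variance $s-s'$ and is independent of $\mathcal G_{s'}$. Consequently
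\begin{equation}\label{aff}
E_{-\theta_0}\big[\min(1,L_s/L_{s'})\,|\,\mathcal G_{s'}\big]=2\overline\Phi\big(|h|\sqrt{s-s'}/2\big).
\end{equation}
In particular, the total variation distance between the two laws on $\mathcal G_s$ is at most $|h|\sqrt s$.

Fix $c\in(0,1)$, $\delta>0$, $s_*\geq3$ and an interval $J\subset(0,\infty)$ of length one. Set
\[
w(s)=c\sqrt{2\log\log s/s},\qquad A_\theta=\{|T_{\tau_s}-\theta|\leq w(s)\mbox{ for all }s\geq s_*\},
\]
and $\mathcal E'=\{\theta\in J:P_{-\theta}(A_\theta)\geq\delta\}$. Since $\tau_s\sim2\theta s$, countably many such sets cover $\mathcal E$. Choose $b\in(c,1)$ and put $k_n=\lceil n^b\rceil$. We claim that, for large $n$, every $e^{-n}$-separated subset of $\mathcal E'$ has fewer than $n^{5k_n}=e^{o(n)}$ points. Then $\mathcal E'$ has box dimension zero, and the lemma follows.

\emph{Step 2: splitting a finite set.} Let $n\geq12$ and $\varepsilon=n^{-3}$, and let $S\subset J$ be $e^{-n}$-separated with $|S|\geq3$. Choose $z\in S$ with at least $|S|/4$ points of $S$ on each side. Sort the points $x$ of each side into the classes $(1+\varepsilon)^{-j-1}<|x-z|\leq(1+\varepsilon)^{-j}$. There are at most $3n^4$ non-empty classes on each side. Let $S^0$ and $S^1$ be largest classes on the left and on the right, and let $d=\mathrm{dist}(S^0,S^1)\in[e^{-n},1]$. Then
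\begin{equation}\label{split}
\min(|S^0|,|S^1|)\geq|S|/n^5,\qquad\mathrm{diam}\,S^0+\mathrm{diam}\,S^1\leq\varepsilon d .
\end{equation}

\emph{Step 3: a chain of tests.} Let $n$ be large, and suppose that $S_0\subset\mathcal E'$ is $e^{-n}$-separated with $|S_0|\geq n^{5k_n}$. Put $\alpha=\overline\Phi((1+\varepsilon)b\sqrt{2\log n})=n^{-b^2+o(1)}$. For $0\leq k\leq k_n$ we construct $S_k\subset S_0$, a time $s_k$ and an event $G_k\in\mathcal G_{s_k}$ such that
\[
|S_k|\geq n^{5(k_n-k)},\qquad\sqrt{s_k}\,\mathrm{diam}\,S_k\leq n^{-2},\qquad A_\theta\subset G_k\ \mbox{ for all }\theta\in S_k,
\]
and such that $\pi_k=\max_{\theta\in S_k}P_{-\theta}(G_k)$ satisfies
\begin{equation}\label{rec}
\pi_{k+1}\leq(1-\alpha)\pi_k+2n^{-2},\qquad k<k_n .
\end{equation}
Start with $s_0=0$ and $G_0=\mathcal X$. At stage $k<k_n$, split $S_k$ as in (\ref{split}) and let $s=8b^2d^{-2}\log n$. For large $n$ we have $\max(s_*,s_k)\leq s\leq e^{3n}$, and therefore
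\[
w(s)\leq\frac{cd}{2b}\sqrt{\frac{\log(3n)}{\log n}}<\frac d2,\qquad\sqrt s\,\mathrm{diam}\,S^i\leq n^{-2}\quad(i=0,1).
\]
Let $U^1\in\mathcal G_s$ be the event that $T_{\tau_s}$ lies to the right of the midpoint of the gap between $S^0$ and $S^1$, and let $U^0$ be its complement. Then $A_\theta\subset G_k\cap U^i$ for $\theta\in S^i$.

Pick $\theta_i\in S^i$, so that $|\theta_0-\theta_1|\leq(1+\varepsilon)d$. Using $\min(1,xy)\geq\min(1,x)\min(1,y)$, then (\ref{aff}), and then the total variation bound on $\mathcal G_{s_k}$ twice, we get
\begin{align*}
P_{-\theta_0}(G_k\cap U^1)+P_{-\theta_1}(G_k\cap U^0)&\geq E_{-\theta_0}\big[1_{G_k}\min(1,L_s)\big]\\
&\geq2\alpha\,E_{-\theta_0}\big[1_{G_k}\min(1,L_{s_k})\big]\ \geq\ 2\alpha(\pi_k-2n^{-2}).
\end{align*}
Since $P_{-\theta_0}(G_k)+P_{-\theta_1}(G_k)\leq2\pi_k$ and $\alpha\leq\frac12$, some $i\in\{0,1\}$ satisfies
\[
P_{-\theta_i}(G_k\cap U^i)\leq(1-\alpha)\pi_k+n^{-2}.
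\]
Take $S_{k+1}=S^i$, $s_{k+1}=s$ and $G_{k+1}=G_k\cap U^i$. The total variation bound on $\mathcal G_s$ gives (\ref{rec}).

The set $S_{k_n}$ is a non-empty subset of $\mathcal E'$, so $\delta\leq\pi_{k_n}\leq e^{-\alpha k_n}+2k_nn^{-2}$. As $b^2<b<1$, the right side tends to $0$. This contradiction for large $n$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
Suppose first that the drift is $\theta>0$ and $\xi\neq0$. By (\ref{dec}), $T_t^*=\widehat\theta_t$ for large $t$, and Theorem \ref{th:cap} i) gives $\Lambda_\theta[\,|T^*|\,]=0$. In all other cases the observed path is $O(t\log t)$, so $T_t^*=-t/(2I_t)\leq0$ for large $t$. In particular $T_t^*(X^\theta)\not\to\theta$ on $\Pi_\theta$.

The maps
\[
\omega\mapsto2\theta I_t\big(X^{-\theta}(\omega)\big)\qquad\mbox{and}\qquad\omega\mapsto2\theta I_t\big(X^{-\theta}(\widetilde B(\omega))\big)
\]
are quadratic forms on $\Omega$. By Lemmas \ref{lem:mirror} i), \ref{lem:transfer} and \ref{lem:info}, the bound (\ref{lil}) holds for both paths $X^{-\theta}$ and $X^{-\theta}(\widetilde B)$ outside a slim set. On $\Pi_\theta$ the second path is $X^\theta$, by (\ref{sinh}). For any path satisfying (\ref{lil}), we have $2I_t\sim t/\theta$ and
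\[
\limsup_{t\to\infty}\sqrt{\frac t{\log\log t}}\,\Big|\frac t{2I_t}-\theta\Big|=\theta\limsup_{t\to\infty}\frac{|2\theta I_t-t|}{\sqrt{t\log\log t}}\leq2\sqrt\theta .
\]
This proves ii), and also i) for $\vartheta\neq0$.

For $\vartheta=0$, Lemmas \ref{lem:transfer} and \ref{lem:info} show that, outside a slim set, $t^{-1}\int_0^t(Q_{s+L}-Q_s)^2ds\to L$ for every integer $L\geq1$. The integral is at most $4I_{t+L}$. Hence $I_t/t\to\infty$ and $T_t^*\to0$.

Finally, let $\mathcal E$ be the set of Lemma \ref{lem:lower} and $\theta\notin\mathcal E$. The event $A=\{\Lambda_\theta[T]\geq2\sqrt\theta\}$ has $P_{-\theta}(A)=1$, and (\ref{master}) gives iii).
\end{proof}

\subsection{Parameter sets allowing quasi-sure consistency}
If $rp\leq1$, the estimator $T^*$ is $(r,p)$-consistent at every real drift. For $rp>1$ the answer has the form of the topological criterion of Dembo and Peres \cite{DP} for testing from independent samples. Once Lemma \ref{lem:mirror} and Theorem \ref{th:rate} are available, their idea applies.

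\begin{theorem}\label{th:sets}
Let $rp>1$ and $\Theta\subset\R$, and put $\Theta_\pm=\{\theta>0:\pm\theta\in\Theta\}$. The following are equivalent.
\begin{itemize}
\item[a)] Some estimator is $(r,p)$-consistent at every $\vartheta\in\Theta$.
\item[b)] The sets $\Theta_+$ and $\Theta_-$ are contained in two disjoint $F_\sigma$ sets.
\item[c)] Some estimator $T$ satisfies $T_t(X^\vartheta)\to\vartheta$ outside a slim set, for every $\vartheta\in\Theta$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume a), with estimator $T$. For $\theta\in\Theta_-$ we have $P_{-\theta}(T_t\to-\theta)=1$. For $\theta\in\Theta_+$, Lemma \ref{lem:hyp} gives $T_t(X^\theta)\to\theta$ $\nu$-almost surely, and then Lemma \ref{lem:mirror} ii) gives $P_{-\theta}(T_t\to\theta)=1$. Therefore
\[
\Theta_\pm\subset\bigcup_{n\geq1}\bigcap_{k\geq n}\big\{\theta>0:\ P_{-\theta}(\pm T_k>0)\geq\tfrac23\big\}.
\]
The two sets on the right are disjoint. They are $F_\sigma$, because the probabilities are continuous in $\theta$ by (\ref{lik}) and Scheff\'e's lemma. This is b).

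Assume b). Write the two $F_\sigma$ sets as $F_2\cup F_4\cup\cdots\supset\Theta_+$ and $F_1\cup F_3\cup\cdots\supset\Theta_-$, with all $F_j$ closed. Let $j_t$ be the least $j$ such that $\mathrm{dist}(|T_t^*|,F_j)\leq(1+t)^{-1/4}$, or $1$ if there is none, and set $T_t=(-1)^{j_t}|T_t^*|$. Let $\vartheta\in\Theta\setminus\{0\}$. By Theorem \ref{th:rate} ii), outside a slim set, $j_t$ is eventually the least $j$ with $|\vartheta|\in F_j$, and so $T_t\to\vartheta$. For $\vartheta=0$, Theorem \ref{th:rate} i) gives $T_t\to0$ outside a slim set. This is c), which clearly implies a).
\end{proof}

For open or closed $\Theta$, condition b) says simply that $\Theta$ contains no pair $\pm\theta$ with $\theta>0$. For general $\Theta$ it is stronger. By Baire's theorem, it fails when $\Theta$ consists of the positive rationals and the negative irrationals.

\end{document}
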